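# Best and worst cases of Bayesian community recovery in two-block multilayer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known conditions for posterior consistency in the two-block multilayer stochastic block model involve only the number of nodes $N$ and a Rényi divergence $I_T$ summed over the layers. We determine how much these two numbers can tell, assuming known link probabilities, the uniform prior, and block sizes $N/2+O(\sqrt N)$. If $NI_T\to c<\infty$, the fraction of nodes misclassified by a posterior draw lies asymptotically between two explicit functions of $c$, however the number of layers and their link probabilities scale. An erasure model attains the upper function, a dense model attains the lower one, and three layers suffice to attain every value in between. The bounds follow from a formula for the limiting error. For exact recovery, $NI_T-2\log N\to\infty$ is sufficient, $NI_T-2\log N+\log\log N\to\infty$ is necessary, and neither condition can be improved in terms of $N$ and $I_T$.

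**MSC2020:** 05C80, 62B15, 62F15, 62H30, 94A17

## 1 Introduction

Interactions in a population are often recorded several times, or through several media. The result is a multilayer network, whose layers may differ widely in density and reliability. To infer communities from such data, one would like a single number that measures what all the layers are worth together.

In the stochastic block model (SBM) [1], the usual choice is the Rényi divergence $I_T$ of order $1/2$ between the intra- and inter-block interaction distributions. For two blocks and $N$ nodes, Alaluusua and Leskelä [2] proved that the posterior under the uniform prior achieves almost exact recovery if $NI_T\to\infty$, and exact recovery if $NI_T\ge(2+\delta)\log N$. Their theorems place no other condition on the layers. They asked whether the conditions are necessary.

To first order, the role of $I_T$ is understood. It gives the exponent of the optimal error rate [3, 4, 5], and [5] shows that both thresholds are necessary for the error averaged over block structures. Exact limits of the error are known in particular scaling regimes, including large degrees [6, 7] and a single layer of bounded average degree [8, 9]. These results do not tell how far apart two models with the same $I_T$ can be.

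This paper identifies the best and the worst multilayer models for nearly equal blocks, both when $NI_T$ is bounded and at the exact recovery threshold. This gives the strongest statements that can be made from $N$ and $I_T$ alone in these two regimes.

### 1.1 Notation

We write $Ph$ for the integral of $h$ under $P$, and $|\nu|$ for the total mass of a measure $\nu$. Convergence of measures is weak convergence. The variable $G$ is standard normal, with distribution function $\Phi$. The Frobenius norm is $\|\cdot\|$.

### 1.2 Multilayer stochastic block model

A block structure is a vector $z\in\{\pm1\}^N$. Layer $t\in\{1,\dots,T\}$ has known link probabilities $p_t,q_t\in[0,1]$. Put $f=\otimes_t\mathrm{Ber}_{p_t}$ and $g=\otimes_t\mathrm{Ber}_{q_t}$. Under $P_z$, the vectors $X_{ij}\in\{0,1\}^T$, $i<j$, are independent, with law $f$ if $z_i=z_j$ and law $g$ otherwise. Define
$$I_T=-2\log\sum_x\sqrt{f(x)g(x)}=-2\sum_{t=1}^T\log\Big(\sqrt{p_tq_t}+\sqrt{(1-p_t)(1-q_t)}\Big).$$

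### 1.3 Bayesian inference

The prior is uniform, so the posterior is $\Pi_X(w)\propto P_w(X)$. As in [2], we use the absolute classification error $d(w,z)=\frac12(N-|w\cdot z|)$ and study
$$\operatorname{Err}_z(r)=P_z\Pi_X\{w:d(w,z)>r\}.$$
Both theorems of [2] rest on the bound [2, Section 5.3]
$$\operatorname{Err}_z(r)\le2\sum_{r<k\le N/2}\binom Nk e^{-I_Tk(N-k)/2}.\tag{1}$$

A possibly randomised estimator $\hat z$ is *equivariant* if renumbering the nodes renumbers its output accordingly, in distribution. It may use the link probabilities and the true block sizes. A posterior draw is an example.

### 1.4 Large-scale recovery

Limits are taken as $N\to\infty$, possibly along a subsequence. The quantities $T,p_t,q_t,z$ may depend on $N$ arbitrarily. We call $z$ *balanced* if its block sizes are $N/2+O(\sqrt N)$. We also use the following terms.

- The posterior *exactly recovers* $z$ if $\operatorname{Err}_z(0)\to0$.
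- The *posterior error converges to* $\epsilon_0$ if $\operatorname{Err}_z(\epsilon N)$ tends to $0$ for every constant $\epsilon>\epsilon_0$, and to $1$ for every $\epsilon<\epsilon_0$.
- The *optimal error converges to* $\epsilon_0$ if some equivariant estimator satisfies $d(\hat z,z)/N\to\epsilon_0$ in probability, and every equivariant estimator satisfies $P_z(d(\hat z,z)\le\epsilon N)\to0$ for all $\epsilon<\epsilon_0$.

## 2 Information-theoretic thresholds

### 2.1 Main results

For $c\ge0$, let $\zeta(c)$ and $\gamma(c)$ be the largest solutions in $[0,1]$ of
$$\zeta=1-e^{-c\zeta/2},\qquad\gamma=\mathbb E\tanh^2\big(c\gamma+\sqrt{c\gamma}\,G\big).$$
Put
$$U(c)=\tfrac12(1-\zeta(c)),\qquad L(c)=\tfrac12(1-\gamma(c)).$$

**Theorem 1.** *Assume that $NI_T\to c<\infty$ and that $z$ is balanced.*

*(i) If $\epsilon>U(c)$, then $\operatorname{Err}_z(\epsilon N)\to0$.*

*(ii) If $\epsilon<L(c)$, then $\operatorname{Err}_z(\epsilon N)\to1$.*

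*(iii) If $\epsilon<\Phi(-\sqrt{c\gamma(c)})$, then $P_z(d(\hat z,z)\le\epsilon N)\to0$ for every equivariant estimator.*

For $0<\epsilon<\frac12$, the condition in (i) reads
$$c>\frac2{1-2\epsilon}\log\frac1{2\epsilon}.$$
In particular, the posterior beats random guessing in every model with $c>2$. The bound (1) gives no such conclusion for $c<8\log2\approx5.55$. The upper and lower bounds of [5, Theorem 3.1] also apply to general interactions, but they do not match for bounded $NI_T$.

Two models turn out to be extremal.

- The *erasure model* has two layers, with $(p_1,q_1)=(p,0)$ and $(p_2,q_2)=(0,p)$. A link reveals whether its endpoints share a block, and a pair without links reveals nothing.
- The *dense model* has one layer, with link probabilities $\frac12(1+\vartheta)$ and $\frac12(1-\vartheta)$, where $\vartheta\in[0,1]$.

**Theorem 2.** *Let $0\le c_1\le c$. Form a three-layer model from the erasure model with $p=c_1/(2N)$ and the dense model with $\vartheta^2=(c-c_1)/N$. Then $NI_T\to c$, and the following hold.*

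*(i) For every $z$, balanced or not, the posterior error converges to a limit that does not depend on $z$. The limit is continuous in $c_1$, equals $L(c)$ at $c_1=0$, and equals $U(c)$ at $c_1=c$.*

*(ii) For balanced $z$, the optimal error converges to $\Phi(-\sqrt{c\gamma(c)})$ if $c_1=0$, and to $U(c)$ if $c_1=c$.*

Thus the possible limits of the posterior error at balanced structures fill exactly the interval $[L(c),U(c)]$. No equivariant method has a better guarantee than $U(c)$. Lemma 4 below also shows that $U(2c)\le L(c)$. Hence observing every layer twice, independently, makes the worst posterior at least as accurate as the best one was.

Extremality of erasures is familiar in coding theory. Khandekar and McEliece [10] proved it for belief propagation on trees, and the first inequality of Lemma 1 is of their type. A recent entropy inequality [11] shows that the erasure channel is the worst symmetric channel with a given Bhattacharyya coefficient, for every binary linear code. Theorem 1(i) concerns the classification error, and our channel $(f,g)$ need not be symmetric. We know of no earlier counterpart of Theorem 1(ii)–(iii).

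The next theorem describes what $I_T$ leaves out. Define the *contrast measure* on $[-1,1]$ by
$$\nu_N=\frac N2\sum_{t:\,p_t\ne q_t}\left(\frac{(p_t-q_t)^2}{p_t+q_t}\,\delta_{\frac{p_t-q_t}{p_t+q_t}}+\frac{(p_t-q_t)^2}{2-p_t-q_t}\,\delta_{\frac{q_t-p_t}{2-p_t-q_t}}\right).$$
For $u\in\mathbb R$, define continuous functions on $[-1,1]$ by
$$k_u(x)=\sqrt{1-x^2}\,e^{\mathrm iu\operatorname{artanh}x},\qquad\psi_u(x)=\frac{1+\mathrm iux-k_u(x)}{x^2},$$
where $k_u(\pm1)=0$ and $\psi_u(0)=\frac12(1+u^2)$. For a probability measure $\mu$ on $[-1,1]$, put
$$\hat\mu(u)=\int k_u\,d\mu,\qquad Q(\mu)=\int m^2\mu(dm),\qquad A(\mu)=\int|m|\,\mu(dm).$$

**Theorem 3.** *Assume that $\nu_N$ converges to a finite measure $\nu$ and that $z$ is balanced. Among probability measures on $[-1,1]$ with mean zero, the equation*
$$\hat\mu(u)=\exp\Big(-\iint m^2\psi_u(\theta m)\,\nu(d\theta)\mu(dm)\Big),\qquad u\in\mathbb R,\tag{2}$$
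*has a largest solution $\mu_\nu$ in the convex order. The posterior error converges to $\frac12(1-Q(\mu_\nu))$, and the optimal error converges to $\frac12(1-A(\mu_\nu))$. These limits are below $\frac12$ if and only if $|\nu|>1$.*

Every sequence of models with bounded $NI_T$ has a subsequence along which $\nu_N$ converges, and then
$$NI_T\to\int\frac{2}{1+\sqrt{1-\theta^2}}\,\nu(d\theta).$$
The divergence therefore records a single integral of the measure that determines the error.

For $\nu=c\delta_0$, equation (2) is the Gaussian fixed point equation of [6]. For a single atom away from zero, it is the tree recursion of [8, 9]. The criterion $|\nu|>1$ is the Kesten–Stigum condition, proposed for labelled models in [12]. See [13] for sparse weighted graphs and [14] for a bounded number of sparse layers. Theorem 3 allows any number of layers and any mixture of densities.

**Theorem 4.** *(i) If the posterior exactly recovers a balanced $z$, then $NI_T-2\log N+\log\log N\to\infty$. In the dense model, this condition is sufficient for every $z$.*

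*(ii) If $NI_T-2\log N\to\infty$, then the posterior exactly recovers every $z$. In the erasure model, this condition is necessary for every $z$.*

The sufficiency in (ii) is implicit in the proof given in [2]. A $\log\log N$ correction appears for a single layer in [15]. Part (i) shows that no choice of layers yields a larger correction, and it confirms the sharpness anticipated in [2].

## 3 Numerical comparison

The simulations in [2] use $N=100$ and identical layers, with $(p,q)=(0.3,0.2)$ in Case 1 and $(0.15,0.1)$ in Case 2. Both contrast measures are supported in $[-0.2,0.2]$, so Theorem 3 suggests errors near $L(NI_T)$. The table lists the two bounds next to the average classification error (CE) reported in [2].

| Case | $T$ | $NI_T$ | $L$ | CE | $U$ |
|---|---|---|---|---|---|
| 1 | 1 | 1.35 | 0.35 | 0.34 | 0.50 |
| 1 | 3 | 4.05 | 0.04 | 0.03 | 0.10 |
| 1 | 5 | 6.74 | 0.01 | 0.01 | 0.02 |
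| 1 | 7 | 9.44 | 0.00 | 0.00 | 0.00 |
| 2 | 1 | 0.58 | 0.50 | 0.45 | 0.50 |
| 2 | 3 | 1.73 | 0.24 | 0.30 | 0.50 |
| 2 | 5 | 2.89 | 0.09 | 0.09 | 0.23 |
| 2 | 7 | 4.04 | 0.04 | 0.04 | 0.10 |

The agreement with $L$ is only illustrative. The networks are small, and the sampler in [2] also estimates the link probabilities and reports a selected draw.

## 4 Final remarks

Some assumption on the block sizes is needed for the lower bounds. If $z$ is constant, $T=1$ and $q_1=0$, then exact recovery holds once the graph is connected, which happens at $NI_T\sim\log N$. We do not know whether Theorem 1(i) holds for unbalanced $z$. Our results do not address computation, unknown link probabilities, or more than two blocks.

## 5 Proofs

### 5.1 Binary experiments

Let $\mathcal M$ be the compact set of probability measures on $[-1,1]$ with mean zero. An experiment about a uniform random sign $\tau$ is represented by the law $\mu\in\mathcal M$ of its posterior mean $m$. Given $\tau$, the law of $m$ is $(1+\tau m)\mu(dm)$.

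We write $\preceq$ for the convex order. By Blackwell's theorem [16], $\mu\preceq\mu'$ means that the experiment $\mu$ can be simulated from $\mu'$. We use three operations:

- $\mu*\mu'$ represents two conditionally independent observations of $\tau$;
- $\mu\cdot\mu'$ is the law of a product of independent variables with laws $\mu$ and $\mu'$;
- $\phi\mu$ is the law of $\phi m$, for a number $\phi\in[-1,1]$.

Each operation preserves the order, and preserves symmetry under $m\mapsto-m$. The operation $*$ is bilinear, and it adds the values of $\operatorname{artanh}m$. Put $b_x=\frac12(\delta_x+\delta_{-x})$, so that $b_0\preceq\mu\preceq b_1$.

If the experiment has densities $P_\pm$, then $\hat\mu(u)=\int P_+^{(1+\mathrm iu)/2}P_-^{(1-\mathrm iu)/2}$ and $1-A(\mu)=\int\min(P_+,P_-)$. In particular, $\widehat{\mu*\mu'}=\hat\mu\hat\mu'$.

By Fourier uniqueness, $\hat\mu$ determines $\mu$ on $(-1,1)$. The mass and the mean then determine the atoms at $\pm1$. By compactness, convergence in $\mathcal M$ is thus equivalent to pointwise convergence of transforms.

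For $\mu\in\mathcal M$ we have $1-\hat\mu(u)=\int m^2\psi_u(m)\mu(dm)$. Moreover, with $J=\operatorname{artanh}m$,
$$1-m^2=\sqrt{1-m^2}\operatorname{sech}J,\qquad1-|m|=\sqrt{1-m^2}\,e^{-|J|}.$$
The Fourier representations of $\operatorname{sech}J$ and $e^{-|J|}$ give
$$1-Q(\mu)=\int_{\mathbb R}\frac{\hat\mu(u)\,du}{2\cosh(\pi u/2)},\qquad1-A(\mu)=\int_{\mathbb R}\frac{\hat\mu(u)\,du}{\pi(1+u^2)}.\tag{3}$$
Both kernels are positive, so a lower bound on $\hat\mu$ yields a lower bound on both errors.

**Lemma 1.** *For $\theta,m,x\in[-1,1]$ and $u\in\mathbb R$,*
$$\psi_0(\theta)\psi_0(m)\le\psi_0(\theta m)\le\psi_0(\theta),\qquad\operatorname{Re}\psi_u(x)\le(1+u^2)\psi_0(x).$$

*Proof.* The function $\psi_0(x)=1/(1+\sqrt{1-x^2})$ takes values in $[\frac12,1]$ and increases with $|x|$. This gives the second inequality. The first follows from $\sqrt{1-\theta^2m^2}\le\sqrt{1-\theta^2}+\sqrt{1-m^2}$.

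For the third, write $x=\tanh J$ and use $J^2/2\le\cosh J-1$:
$$x^2\operatorname{Re}\psi_u(x)=1-\frac{\cos uJ}{\cosh J}\le\frac{\cosh J-1+u^2J^2/2}{\cosh J}\le(1+u^2)x^2\psi_0(x).$$
The cases $x\in\{0,\pm1\}$ follow by continuity. ∎

Put $h=\frac12(f+g)$ and $\theta=(f-g)/(f+g)$, so that $X_{ij}$ has law $h(1+z_iz_j\theta)$. Let $\lambda_N\in\mathcal M$ be the law of $\theta$ under $h$, and put $\eta=Q(\lambda_N)$.

**Lemma 2.** *We have $|\nu_N|\le NI_T$. If $\nu_N\to\nu$, then $NI_T\to2\int\psi_0\,d\nu$ and $N\theta^2\lambda_N(d\theta)\to\nu$.*

*Proof.* Let $\lambda^{(t)}$ represent layer $t$. Then $\lambda_N=\lambda^{(1)}*\dots*\lambda^{(T)}$ and $\nu_N=N\sum_t\theta^2\lambda^{(t)}(d\theta)$. The numbers $y_t(u)=1-\hat\lambda^{(t)}(u)$ satisfy $N\sum_ty_t(u)=\int\psi_u\,d\nu_N$. Hence
$$I_T=-2\sum_t\log(1-y_t(0))\ge2\sum_ty_t(0)\ge|\nu_N|/N.$$

If $\nu_N\to\nu$, then $\sum_t|y_t(u)|=O(1/N)$ for each $u$. This gives the limit of $NI_T$, and also
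$$\int\psi_u(\theta)\,N\theta^2\lambda_N(d\theta)=N\Big(1-\prod_t(1-y_t(u))\Big)\to\int\psi_u\,d\nu.$$
The case $u=0$ shows that the measures $N\theta^2\lambda_N$ have bounded mass.

It remains to check that the integrals of $\psi_u$ determine a finite measure. We have $\partial_u^2\psi_u(x)=(x^{-1}\operatorname{artanh}x)^2k_u(x)$, which is bounded, so Fourier uniqueness determines the measure on $(-1,1)$. The remaining atoms are determined because $\psi_u(\pm1)=1\pm\mathrm iu$. ∎

### 5.2 Fixed points

Call $\nu$ *admissible* if it is a limit of measures $N\theta^2\lambda_N(d\theta)$ with $\lambda_N\in\mathcal M$. Then $s\nu$ is admissible for $s\in[0,1]$, as is seen by replacing $\lambda_N$ with $s\lambda_N+(1-s)b_0$.

For $\kappa\ge0$, let $\xi_\kappa=e^{-\kappa}b_0+(1-e^{-\kappa})b_1$. Define
$$S_{\nu,\kappa}\mu=\lim_N\ \xi_\kappa*(\lambda_N\cdot\mu)^{*N}.$$
The limit exists in $\mathcal M$ because the transforms converge to
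$$\widehat{S_{\nu,\kappa}\mu}(u)=\exp\Big(-\kappa-\iint m^2\psi_u(\theta m)\,\nu(d\theta)\mu(dm)\Big).\tag{4}$$
The map $S=S_{\nu,\kappa}$ preserves order and symmetry. By (4), it is jointly continuous in $(\nu,\kappa,\mu)$, and $S_{\nu,\kappa}\mu=(S_{\nu/n,\kappa/n}\mu)^{*n}$ for every $n$.

The iterates $S^nb_1$ decrease to a symmetric fixed point $\mu_{\nu,\kappa}$, which dominates every $\mu$ satisfying $\mu\preceq S\mu$. In particular, $\mu_\nu=\mu_{\nu,0}$ is the largest solution of (2). Likewise, $S^nb_0$ increases to the smallest fixed point, which is symmetric.

The next proof adapts the degradation argument of Yu and Polyanskiy [9]. It uses the stringy tree lemma of [17], in the form stated in [9, Theorem 8]: for symmetric $\mu_1,\dots,\mu_n$ and $\phi\in[0,1]$,
$$\phi(\mu_1*\dots*\mu_n)\preceq(\phi\mu_1)*\dots*(\phi\mu_n).\tag{5}$$

**Lemma 3.** *Let $\nu$ and $\nu^{(n)}$ be admissible.*

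*(i) If $\kappa>0$, then $\mu_{\nu,\kappa}$ is the only fixed point of $S_{\nu,\kappa}$ in $\mathcal M$.*

*(ii) If $\nu^{(n)}\to\nu$ and $\kappa_n\to0$, then $\mu_{\nu^{(n)},\kappa_n}\to\mu_\nu$.*

*Proof.* For symmetric $\mu$ and $v\in[0,1]$, put $\beta_\mu(v)=\int\max(|m|,v)\,\mu(dm)$. This function is nondecreasing, 1-Lipschitz, and at least $v$. Also $\beta_{\phi\mu}(v)=v$ for $v\ge\phi\ge0$. Up to constants, the functions $\max(|m|,v)$ generate the cone of even convex functions. So for symmetric measures, $\mu\preceq\mu'$ is equivalent to $\beta_\mu\le\beta_{\mu'}$.

Let $\mu\ne b_0$ be a symmetric fixed point of $S$, and let $0<\phi<1$. We claim that for some $\delta>0$,
$$\beta_{S(\phi\mu)}\ge\beta_{\phi\mu}+\delta\quad\text{on }[0,\phi].\tag{6}$$
Put $\omega=S_{\nu/3,\kappa/3}\mu$, so that $\mu=\omega^{*3}$. Applying (5) in the definition of $S$ gives $S_{\nu/3,\kappa/3}(\phi\mu)\succeq\phi\omega$. Hence $S(\phi\mu)\succeq(\phi\omega)^{*3}$.

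The support of $\omega$ contains $1$. Otherwise $|\operatorname{artanh}m|\le B$ on the support, for some finite $B$. For every $n$ we have $\omega=\omega_n^{*n}$ with $\omega_n$ symmetric, and then $|\operatorname{artanh}m|\le B/n$ on the support of $\omega_n$. Thus $\hat\omega(0)\ge\cosh(B/n)^{-n}\to1$. This forces $\omega=b_0$, a contradiction.

Since $\omega=\int b_x\,\omega(dx)$, the difference $\beta_{(\phi\omega)^{*3}}(v)-\beta_{\phi\mu}(v)$ is the $\omega^{\otimes3}$-integral of
$$\beta_{b_{\phi x_1}*b_{\phi x_2}*b_{\phi x_3}}(v)-\beta_{\phi(b_{x_1}*b_{x_2}*b_{x_3})}(v).$$
The integrand is continuous, and nonnegative by (5). Take $x=(1,1,1)$ and $v\le\phi$. The second term equals $\phi$. The first is at least $A(b_\phi^{*3})=(3\phi-\phi^3)/2>\phi$, the bias of a majority of three votes. The integral is therefore positive for each $v\in[0,\phi]$, and continuity in $v$ gives (6).

(i) Let $\mu$ and $\mu'$ be the largest and smallest fixed points. Let $\phi$ be the largest number in $[0,1]$ with $\phi\mu\preceq\mu'$. It is positive because $\mu'\succeq\xi_\kappa\succeq b_{1-e^{-\kappa}}$.

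Suppose $\phi<1$, and take $\delta\le1-\phi$ in (6). Since $\mu'\succeq S(\phi\mu)$, we have $\beta_{\mu'}\ge\beta_{\phi\mu}+\delta$ on $[0,\phi]$. It follows that $\beta_{\mu'}(v)\ge\max(\phi+\delta,v)$ on $[\phi,1]$. Both lower bounds dominate $\beta_{(\phi+\delta)\mu}$, contradicting the maximality of $\phi$. Hence $\mu=\mu'$.

(ii) Every limit point is a fixed point of $S_{\nu,0}$, so it is dominated by $\mu=\mu_\nu$. This settles the case $\mu=b_0$. Otherwise fix $\phi\in(0,1)$. Weak convergence implies uniform convergence of the functions $\beta$, so (6) gives $S_{\nu^{(n)},\kappa_n}(\phi\mu)\succeq\phi\mu$ for large $n$. Hence $\mu_{\nu^{(n)},\kappa_n}\succeq\phi\mu$ for large $n$. Now let $\phi\uparrow1$. ∎

### 5.3 Extremal contrast measures

**Lemma 4.** *Let $\nu$ be admissible. Put $c=2\int\psi_0\,d\nu$, $Q=Q(\mu_\nu)$ and $A=A(\mu_\nu)$.*

*(i) $Q\ge\zeta(c)$. If $\nu$ is supported on $\{\pm1\}$, then $Q=A=\zeta(c)$.*

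*(ii) $Q\le\gamma(c)$ and $\frac12(1-A)\ge\Phi(-\sqrt{c\gamma(c)})$. Both are equalities if $\nu=c\delta_0$.*

*(iii) $Q\le\zeta(2|\nu|)$, and $Q>0$ if and only if $|\nu|>1$.*

*Proof.* (i) For $\kappa>0$, put
$$y=1-\hat\mu_{\nu,\kappa}(0)=\int m^2\psi_0(m)\,\mu_{\nu,\kappa}(dm)\le Q(\mu_{\nu,\kappa}).$$
By (4) and Lemma 1, $1-y\le e^{-\kappa-cy/2}$. So $y>1-e^{-cy/2}$, and concavity forces $y>\zeta(c)$. Let $\kappa\to0$ and apply Lemma 3.

If $\nu$ is supported on $\{\pm1\}$, then $|\nu|=c/2$. By (4), $S_{\nu,0}$ maps the mixture $(1-x)b_0+xb_1$ to the mixture with weight $1-e^{-cx/2}$ in place of $x$. Iteration from $x=1$ converges to $\zeta(c)$.

(ii) Let $\Gamma_y$ represent the observation $y\tau+\sqrt y\,G$. Then
$$\hat\Gamma_y(u)=e^{-y(1+u^2)/2},\qquad Q(\Gamma_y)=\mathbb E\tanh^2(y+\sqrt y\,G),\qquad\tfrac12(1-A(\Gamma_y))=\Phi(-\sqrt y).$$
Because $\mu_\nu$ is symmetric, the exponent in (2) is real. Lemma 1 gives $\operatorname{Re}\psi_u(\theta m)\le(1+u^2)\psi_0(\theta)$, so
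$$\hat\mu_\nu(u)\ge e^{-cQ(1+u^2)/2}=\hat\Gamma_{cQ}(u)\quad\text{for all }u.$$
By (3), $Q\le Q(\Gamma_{cQ})$ and $A\le A(\Gamma_{cQ})$. The first inequality and the intermediate value theorem give a solution of $x=Q(\Gamma_{cx})$ in $[Q,1]$. Hence $Q\le\gamma(c)$, and the bound on $A$ follows.

If $\nu=c\delta_0$, then $\Gamma_{c\gamma(c)}$ solves (2). It is dominated by $\mu_\nu$, which gives both equalities.

(iii) For symmetric $\mu,\mu'$,
$$1-Q(\mu*\mu')=\iint_{(-1,1)^2}\frac{(1-x^2)(1-y^2)}{1-x^2y^2}\,\mu(dx)\mu'(dy)\ge(1-Q(\mu))(1-Q(\mu')).$$
Since $NQ(\lambda_N\cdot\mu)\to|\nu|Q(\mu)$, we obtain $1-Q\ge e^{-|\nu|Q}$. Thus $Q\le\zeta(2|\nu|)$, which vanishes for $|\nu|\le1$.

Conversely, let $\Sigma$ be the sum of $N$ observations from an experiment $\omega$, and put $x=Q(\omega)$. Then $\mathbb E\tau\Sigma=Nx$ and $\mathbb E\Sigma^2\le Nx+N^2x^2$. By Cauchy–Schwarz, $Q(\omega^{*N})\ge Nx/(1+Nx)$. For $\kappa>0$, the positive number $Q_\kappa=Q(\mu_{\nu,\kappa})$ therefore satisfies $Q_\kappa\ge|\nu|Q_\kappa/(1+|\nu|Q_\kappa)$. If $|\nu|>1$, this gives $Q_\kappa\ge1-1/|\nu|$. Let $\kappa\to0$. ∎

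### 5.4 Posterior with revealed labels

In this subsection and the next, the true structure $\sigma$ is drawn from the prior. Let $V$ be side information that reveals each label independently with some probability.

We need an elementary estimate. Let $\langle\cdot\rangle$ average over independent draws $w,w'$ from a law on $\{\pm1\}^n$ with mean $m$ and covariance $C$. For $x\in[-1,1]^n$,
$$\begin{aligned}\langle(w\cdot x-m\cdot x)^2\rangle&=x^\top Cx\le n\|C\|,\\\langle(w\cdot w'-m\cdot m)^2\rangle&=\|C\|^2+2m^\top Cm\le3n\|C\|.\end{aligned}\tag{7}$$

Revealing labels to decorrelate a posterior is due to [18], and its use in cavity arguments follows [19]; see also [20]. The $L^2$ comparison (8) below lets us treat all densities at once.

**Lemma 5.** *Let $f,g$ be distributions on a finite set, with $N\theta^2\lambda_N(d\theta)\to\nu$. Fix $\kappa>0$ and put $\alpha=1-e^{-\kappa}$. There are revealing probabilities $\alpha_N\le\alpha$, tending to $\alpha$, for which the mean $m$ and covariance $C$ of $\sigma$ given $(X,V)$ satisfy*
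$$\mathbb E\|C\|^2=o(N^2),\qquad\pi:=\frac1N\sum_i\delta_{m_i}\to\mu_{\nu,\kappa}\ \text{ in probability}.$$

*Proof. Step 1: decorrelation.* Let $D_j$ consist of $X$ and the side information about all nodes except $j$. The derivative of $\mathbb Em_i^2$ with respect to the revealing probability is
$$\sum_j\mathbb E\big(\mathbb E[\sigma_i\mid D_j,\sigma_j]-\mathbb E[\sigma_i\mid D_j]\big)^2\ge\sum_j\mathbb E\operatorname{Cov}(\sigma_i,\sigma_j\mid D_j)^2\ge\sum_j\mathbb EC_{ij}^2.$$
The first inequality is Cauchy–Schwarz. The second holds because $C_{ij}$ vanishes if $j$ is revealed, and equals the preceding covariance otherwise. So the integral of $\mathbb E\|C\|^2$ over all revealing probabilities is at most $N$.

Let $D$ be the links and side information among the first $n=N-1$ nodes. Let $\bar m$ and $\bar C$ be the mean and covariance of their labels given $D$. The same bound applies to $\bar C$. We can thus choose $\alpha_N\in[\alpha-N^{-1/2},\alpha]$ with $\mathbb E\|C\|^2+\mathbb E\|\bar C\|^2\le2N^{3/2}$.

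*Step 2: adding a node.* Put $Y=(X_{jN})_{j\le n}$, and $\ell_x(Y)=\prod_j(1+x_j\theta(Y_j))$ for $x\in[-1,1]^n$. If the first $n$ labels are $w$ and $\sigma_N=\tau$, then $Y$ has density $\ell_{\tau w}$ with respect to $h^{\otimes n}$. Since $\eta=O(1/N)$, uniformly in $x,x'$,
$$K(x,x'):=\int\ell_x\ell_{x'}\,dh^{\otimes n}=\prod_j(1+\eta x_jx_j')=e^{\eta\,x\cdot x'}+O(1/N).$$
Let $\langle\cdot\rangle$ refer to the posterior given $D$, and put
$$\Delta=\big\langle|K(w,w')-K(w,\bar m)-K(\bar m,w')+K(\bar m,\bar m)|\big\rangle.$$
By (7), $\mathbb E\Delta\to0$. For any function $|\chi|\le1$, expanding the square gives
$$\int\big\langle\chi(w)(\ell_{\tau w}-\ell_{\tau\bar m})\big\rangle^2\,dh^{\otimes n}\le\Delta.\tag{8}$$

Fix $j\le n$ and take $\chi=1\{w_j=\pm1\}$. It follows that, given $D$, the law of $(\sigma_j,\sigma_N,Y,V_N)$ is within $2\sqrt\Delta$ in $\ell^1$ of the following reference law. The sign $\sigma_j$ has mean $\bar m_j$ and is independent of the other variables, $\sigma_N$ is uniform, $Y$ has density $\ell_{\sigma_N\bar m}$, and $V_N$ reveals $\sigma_N$ as before.

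Under the reference law, the posterior mean of $\sigma_j$ is $\bar m_j$. The law of the posterior mean of $\sigma_N$ has transform
$$(1-\alpha_N)\prod_{j\le n}\Big(1-\int\theta^2\bar m_j^2\,\psi_u(\theta\bar m_j)\,\lambda_N(d\theta)\Big)=F_u(\bar\pi)+o(1).$$
Here $\bar\pi$ is the empirical measure of $\bar m$, and $F_u$ is the right side of (4), defined for all probability measures on $[-1,1]$. The error is uniform in $\bar m$ because $\psi_u$ is uniformly continuous.

If two joint laws of a sign and an observation are within $\delta$ in $\ell^1$, their posterior means differ by at most $2\delta$ in $L^1$, by the triangle inequality. Consequently,
$$\max_{j\le n}\mathbb E|m_j-\bar m_j|\to0,\qquad\mathbb E\big|\mathbb E[k_u(m_N)\mid D]-F_u(\bar\pi)\big|\to0.$$
In particular, the Wasserstein distance between $\pi$ and $\bar\pi$ tends to zero in probability.

*Step 3: the fixed point equation.* Let $H$ be a continuous function on the compact space of probability measures on $[-1,1]$. Exchangeability and Step 2 give
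$$\mathbb E[H(\pi)\hat\pi(u)]=\mathbb E[H(\pi)k_u(m_N)]=\mathbb E[H(\bar\pi)k_u(m_N)]+o(1)=\mathbb E[H(\pi)F_u(\pi)]+o(1).$$
Take $H(\pi)$ to be the complex conjugate of $\hat\pi(u)-F_u(\pi)$. Then $\mathbb E|\hat\pi(u)-F_u(\pi)|^2\to0$.

By Jensen's inequality, the mean of $\pi$ has second moment at most $1/N$. So every limit in distribution of $\pi$ almost surely lies in $\mathcal M$ and satisfies $\hat\pi(u)=F_u(\pi)$ for all rational $u$, hence for all $u$. By Lemma 3(i), it equals $\mu_{\nu,\kappa}$. ∎

### 5.5 Posterior without revealed labels

Put $M=\mathbb E[\sigma\sigma^\top\mid X]$. Let $z^*$ be a uniformly chosen maximiser of $x^\top Mx$ over $\{\pm1\}^N$. This equivariant estimator minimises the posterior mean of the Mirkin distance used in [2].

**Lemma 6.** *Assume that $\nu_N\to\nu$, and put $Q=Q(\mu_\nu)$ and $A=A(\mu_\nu)$.*

*(i) A posterior draw $w$ satisfies $|w\cdot\sigma|/N\to Q$ in probability.*

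*(ii) Every estimator satisfies $\mathbb P(|\hat z\cdot\sigma|/N>A+\delta)\to0$ for all $\delta>0$.*

*(iii) $|z^*\cdot\sigma|/N\to A$ in probability.*

*Proof.* (i) Put $R=w\cdot\sigma/N$. Given the data, $\sigma$ and $w$ are independent posterior draws. Hence
$$\mathbb ER^k=N^{-k}\sum_{i_1,\dots,i_k}\mathbb E\big(\mathbb E[\sigma_{i_1}\cdots\sigma_{i_k}\mid\text{data}]^2\big),$$
which increases when data are added. With the side information of Lemma 5, the overlap converges in probability to $Q(\mu_{\nu,\kappa})$, by (7). Letting $\kappa\to0$ gives $\limsup\mathbb ER^4\le Q^4$.

It now suffices to prove $\liminf\mathbb ER^2\ge Q^2$, since then $\mathbb E(R^2-Q^2)^2\to0$. We may assume $|\nu|>0$.

Let $V$ reveal labels with probability $\alpha=1-e^{-\kappa}$. Form $X^s$ by keeping each $X_{ij}$ independently with probability $s$ and replacing it by a blank otherwise. Lemma 5 applies to $X^s$, with limit $s\nu$. Let $X^s_-$ be $X^s$ without the pair $\{1,2\}$, and put
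$$B_s=\mathbb E[\sigma_1\sigma_2\mid X^s_-],\qquad B_s'=\mathbb E[\sigma_1\sigma_2\mid X^s_-,V].$$

The set of revealed nodes is independent of $X^s$, so the mutual information $\operatorname{MI}(V;X^s)$ is at most $\alpha N\log2$. Its derivative in $s$ is $\binom N2\operatorname{MI}(V;X_{12}\mid X^s_-)$. Using $\operatorname{KL}(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$, we find
$$\operatorname{MI}(V;X_{12}\mid X^s_-)=\mathbb E\operatorname{KL}\big(h(1+B_s'\theta)\,\|\,h(1+B_s\theta)\big)\ge\frac\eta8\,\mathbb E(B_s'-B_s)^2.$$
Since $N\eta\to|\nu|$, for large $N$ we get
$$\int_0^1\big(\mathbb EB_s'^2-\mathbb EB_s^2\big)\,ds\le12\alpha/|\nu|.\tag{9}$$

The pair $\{1,2\}$ carries conditional information at most $\max_\pm\operatorname{KL}(h(1\pm\theta)\|h)\le\eta$ about $\sigma_1\sigma_2$. By Pinsker's inequality, restoring it raises $\mathbb EB_s'^2$ by at most $2\eta$. Lemma 5, together with $\alpha_N\le\alpha$, thus gives $\liminf\mathbb EB_s'^2\ge Q(\mu_{s\nu,\kappa})^2$.

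We also have $\mathbb ER^2\ge\mathbb EB_s^2$ for all $s$. Average over $s\in[1-\sqrt\alpha,1]$ and apply (9) and Fatou's lemma:
$$\liminf\mathbb ER^2\ge\inf_{1-\sqrt\alpha\le s\le1}Q(\mu_{s\nu,\kappa})^2-12\sqrt\alpha/|\nu|.$$
By Lemma 3(ii), the right side tends to $Q^2$ as $\kappa\to0$.

(ii) Use the side information of Lemma 5. Given $(X,V)$, the estimator is independent of $\sigma$. By (7), $(\hat z\cdot\sigma-\hat z\cdot m)/N\to0$ in probability. Moreover, $|\hat z\cdot m|/N\le A(\pi)\to A(\mu_{\nu,\kappa})$. Let $\kappa\to0$.

(iii) Put $M'=\mathbb E[\sigma\sigma^\top\mid X,V]=mm^\top+C$. By Lemma 5 and part (i),
$$N^{-2}\mathbb E\|M'-M\|^2=N^{-2}\big(\mathbb E\|M'\|^2-\mathbb E\|M\|^2\big)\to Q(\mu_{\nu,\kappa})^2-Q^2.$$
Comparing $z^*$ with a vector of signs of $m$ gives
$$\mathbb E(z^*\cdot\sigma)^2=\mathbb E\max_xx^\top Mx\ge N^2\,\mathbb EA(\pi)^2-N\,\mathbb E\|M'-M\|.$$
Let $N\to\infty$ and then $\kappa\to0$ to obtain $\liminf\mathbb E(z^*\cdot\sigma/N)^2\ge A^2$. Together with (ii) and boundedness, this proves the claim. ∎

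### 5.6 Particular block structures

Each block size has vanishing prior probability, so Lemma 6 does not yet apply to a particular $z$. Let $z^i$ be $z$ with coordinate $i$ flipped, and put
$$a_i=\min\{1,P_{z^i}(X)/P_z(X)\}.$$
Then $P_za_i=\sum_X\min(P_z(X),P_{z^i}(X))$.

Under $P_z$, the variable $a_i$ depends only on the pairs containing $i$. In the Hoeffding decomposition with respect to the independent variables $X_{ij}$, each nonempty set of pairs therefore contributes to at most two of the $a_i$. Hence any sum $W$ of distinct $a_i$ satisfies
$$\operatorname{Var}W\le2\sum\operatorname{Var}a_i\le2P_zW.\tag{10}$$

**Lemma 7.** *Assume that $NI_T$ is bounded. Let $\hat z$ be equivariant, and let $\chi:[0,1]\to[0,1]$ be a fixed Lipschitz function. If $\mathbb E\chi(d(\hat z,\sigma)/N)\to0$ for $\sigma$ drawn from the prior, then $P_z\chi(d(\hat z,z)/N)\to0$ for every balanced $z$.*

*Proof.* Let $\mathcal Z_k$ be the set of structures with $k$ positive labels. By equivariance, $v_k=P_z\chi(d(\hat z,z)/N)$ is the same for all $z\in\mathcal Z_k$. Let $\mathbb P_k$ be the law of $(z,X)$ when $z$ is uniform on $\mathcal Z_k$, and assume $N/4\le k\le3N/4$.

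Draw a triple $(z,i,X)$ with $z\in\mathcal Z_k$ and $z_i=-1$, with probability proportional to $\min(P_z(X),P_{z^i}(X))$. The law of $(z,X)$ has density $W/P_zW$ with respect to $\mathbb P_k$, where $W=\sum_{i:z_i=-1}a_i$. By Cauchy–Schwarz,
$$P_za_i\ge\tfrac12\Big(\sum_X\sqrt{P_z(X)P_{z^i}(X)}\Big)^2\ge\tfrac12e^{-NI_T}.$$
So $P_zW$ is of order $N$. By (10), the law of $(z,X)$ is within $O(N^{-1/2})$ of $\mathbb P_k$ in total variation. In the same way, the law of $(z^i,X)$ is within $O(N^{-1/2})$ of $\mathbb P_{k+1}$. Since $|d(\hat z,z)-d(\hat z,z^i)|\le1$, there is a constant $C_0$ with
$$|v_{k+1}-v_k|\le C_0N^{-1/2}.$$

Suppose that $v_k\ge\delta>0$ along a subsequence, where $k=N/2+O(\sqrt N)$. Then $v_l\ge\delta/2$ whenever $|l-k|\le\delta\sqrt N/(2C_0)$. These sizes have prior mass bounded away from zero, contradicting the hypothesis. ∎

### 5.7 Proofs of Theorems 1–3

*Theorem 3.* Section 5.2 constructs $\mu_\nu$. Lemma 6 gives both limits when the truth is drawn from the prior. Lemma 7 transfers them to balanced $z$. For the posterior draw and for $z^*$, use $\chi(x)=|x-\epsilon_0|$, with $\epsilon_0$ the respective limit. For an arbitrary equivariant estimator, use $\chi(x)=(\frac12(1-A(\mu_\nu))-x)_+$. The last assertion is Lemma 4(iii), since $A(\mu_\nu)$ and $Q(\mu_\nu)$ vanish together. ∎

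*Theorem 1.* By Lemma 2, every subsequence has a further subsequence along which $\nu_N\to\nu$, where $\nu$ is admissible and $2\int\psi_0\,d\nu=c$. Along it, all three claims follow from Theorem 3 and Lemma 4. Hence they hold along the whole sequence. ∎

*Theorem 2.* The contrast measures converge to $\frac{c_1}4(\delta_1+\delta_{-1})+(c-c_1)\delta_0$, so $NI_T\to c$. For balanced $z$, the claims follow from Theorem 3, Lemma 3(ii), and the equality cases of Lemma 4.

The involution $(x_1,x_2,x_3)\mapsto(x_2,x_1,1-x_3)$ exchanges $f$ and $g$. Applying it to all pairs with $z_i\ne z_j$ maps $P_w$ to $P_{wz}$ for every $w$, where $wz$ is the coordinatewise product. The map $w\mapsto wz$ preserves both the prior and $d$. Therefore $\operatorname{Err}_z$ does not depend on $z$. ∎

### 5.8 Proof of Theorem 4

*Necessity.* Put $W=\sum_{i=1}^Na_i$. For $N\ge3$, the structures $\pm z,\pm z^1,\dots,\pm z^N$ are distinct, so $\Pi_X\{\pm z\}\le1/(1+W)$. If $P_zW\ge\delta>0$, then (10) and the Paley–Zygmund inequality give
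$$P_z(W\ge\delta/2)\ge\frac{\delta}{4(\delta+2)}.$$
Exact recovery therefore requires $P_zW\to0$.

In the erasure model, $P_za_i=(1-p)^{N-1}\ge e^{-NI_T/2}$. This proves the necessity in (ii).

For (i), suppose that $NI_T\le\bar c:=2\log N-\log\log N+C_0$ along a subsequence, for a constant $C_0$. Let $n=N/2+O(\sqrt N)$ be the size of the larger block. The test of $z$ against $z^i$ is obtained by discarding observations from the test of $f^{\otimes n}\otimes g^{\otimes n}$ against $g^{\otimes n}\otimes f^{\otimes n}$. The latter experiment has transform $|\hat\lambda_N(u)|^{2n}$. By (3),
$$P_za_i\ge\int_{\mathbb R}\frac{|\hat\lambda_N(u)|^{2n}}{\pi(1+u^2)}\,du.$$
For $|u|\le\bar c^{-1/2}$, Lemma 1 gives
$$\operatorname{Re}\hat\lambda_N(u)\ge1-(1+u^2)(1-e^{-I_T/2})\ge1-\frac{\bar c+1}{2N}.$$
Thus $P_za_i$ is at least a constant multiple of $\bar c^{-1/2}e^{-\bar c/2}$, which has order $1/N$. Hence $P_zW$ stays bounded away from zero, and exact recovery fails.

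*Sufficiency.* Under either condition, $NI_T\ge(2-o(1))\log N$. Use $\binom Nk\le(eN/k)^k$ in (1). The $k$th term is at most $(N^{-1/3+o(1)})^k$ for $N^{1/3}<k\le N^{2/3}$, and at most $(N^{-1/6+o(1)})^k$ for $N^{2/3}<k\le N/2$. Therefore
$$\operatorname{Err}_z(N^{1/3})\to0.\tag{11}$$
For $k\le N^{1/3}$, the $k$th term is at most $(Ne^{-(N-N^{1/3})I_T/2})^k$. The base tends to zero if $NI_T-2\log N\to\infty$, which completes (ii).

Finally, consider the dense model under the condition in (i). By (ii), we may assume $NI_T\le3\log N$. Then $J=\operatorname{artanh}\vartheta$ satisfies $NJ^2\asymp\log N$, and
$$P_w(X)\propto\exp\Big(J\sum_{i<j}(2X_{ij}-1)w_iw_j\Big).$$
Suppose that $w_i\ne z_i$ and that $w$ differs from $z$ in at most $N^{1/3}$ coordinates. For large $N$,
$$\frac{P_w(X)}{P_{w^i}(X)}\le e^{4JN^{1/3}}\frac{P_{z^i}(X)}{P_z(X)}\le2\,\frac{P_{z^i}(X)}{P_z(X)}.$$
Since $w\mapsto w^i$ is injective, the posterior mass of all such $w$ is at most $2a_i$. Accounting for the global sign,
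$$\operatorname{Err}_z(0)\le\operatorname{Err}_z(N^{1/3})+4P_zW.$$

Let $\Sigma$ be a sum of $N-1$ independent uniform signs. Its point probabilities are $O(N^{-1/2})$, so
$$P_za_i=e^{-(N-1)I_T/2}\,\mathbb Ee^{-J|\Sigma|}=O\Big(\frac{e^{-NI_T/2}}{J\sqrt N}\Big)=O\Big(\frac{e^{-NI_T/2}}{\sqrt{\log N}}\Big).$$
The condition in (i) gives $P_zW\to0$. With (11), this proves exact recovery. ∎
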